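\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem{assumption}{\bfseries Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\Rl}{R_{\mathrm{loc}}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}

\begin{document}

\title{On the Operational Limits of Distributionally Robust Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
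In this paper, we determine the minimum rate needed to compress an i.i.d.\ source of unknown distribution under per-letter constraints, using variable-length codes and unlimited common randomness. We allow any setwise compact class of sources, including every Kullback--Leibler sphere (KL-sphere), and any constraints that are uniformly continuous in the test channel. Neither the recently proposed min-max formula nor the classical max-min formula is correct in general. Up to an arbitrarily small slack in the constraints, the limit is a min-max over test channels that vary \textit{continuously} with the source. It has a single-letter form for convex constraints, while for non-convex constraints it is uncomputable even on finite alphabets. We then solve the robust rate-distortion-perception problem on a KL-sphere with an atomless center, for every $f$-divergence. The distortion may be bounded, continuous, and zero on the diagonal, or it may be the squared error if the center is sub-Gaussian. We identify the exact perception floor below which no code exists, and give an explicit formula for the rate strictly above it.
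\end{abstract}

\section{Introduction}

A distributionally robust source code must meet its specifications for every source in a class $\cS$, without being told which one produced the data. For a distortion constraint, Sakrison \cite{sakrison} showed under a compactness condition that the optimal rate is the largest of the individual rate-distortion functions, which is a max-min formula. Later works considered weakly compact classes \cite{neuhoff} and Kullback--Leibler spheres (KL-spheres) \cite{rezaei}. Modern codecs are also asked to reproduce the distribution of the source. For a known source, this leads to the rate-distortion-perception function (RDPF) \cite{blau} and, more generally, to the information rate function (IRF) \cite{theis}. Their coding theorems \cite{theis,chen} rest on the strong functional representation lemma \cite{li}. Serra, Stavrou, and Kountouris \cite{serra} carried this framework over to unknown sources. They defined a robust IRF (R-IRF) as a min-max problem in which one test channel serves the whole class, stated a coding theorem for finite classes, and left compact classes and feasibility conditions open. Their recent tutorial \cite{tutorial} again names robust perception-aware compression as a research direction. To our knowledge, its optimal rate on a KL-sphere has remained unknown.

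In this paper, we show that neither formula is the operational limit in general, and we identify the limit. The encoder can learn something about the source from the block it observes, so the min-max formula can be too large. In particular, the converse part of \cite[Theorem 5]{serra} fails (Example \ref{ex:minmax}). However, no code can follow arbitrarily fine details of the source, so the max-min formula can be too small (Example \ref{ex:maxmin}). We work with i.i.d.\ sources, per-letter constraints, variable-length codes, and unlimited common randomness. For setwise compact classes, we prove that the test channel induced by any code is continuous in the source (Theorem \ref{th:cont}), and we give a matching construction (Theorem \ref{th:sim}). For constraints that are uniformly continuous in the channel, this determines the optimal rate up to an arbitrarily small slack (Theorem \ref{th:general}). The answer is single-letter for convex constraints (Theorem \ref{th:convex}) and uncomputable without convexity (Theorem \ref{th:undec}).

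We then focus on the RDPF over a KL-sphere of radius $\Gamma>0$ with an atomless center $\mu_0$. We allow every $f$-divergence and the distortions of Assumption \ref{as:rdp}, which include the squared error with a Gaussian center. We find the exact feasibility condition (Theorem \ref{th:floor}) and the rate in the interior of the feasible region (Theorem \ref{th:rdp}). For instance, under the constraint $\KL(P_X\|P_Y)\le P$, no code exists if $P<\Gamma$. For $P>\Gamma$ and distortion level $D>0$, the optimal rate is
\begin{align}
\sup_{\mu:\,\KL(\mu\|\mu_0)\le\Gamma} R_\mu\big(D,\;P-\Gamma+\KL(\mu\|\mu_0)\big), \label{eq:intro}
\end{align}
where $R_\mu$ is the ordinary RDPF of $\mu$. Thus, whatever part of the radius $\mu$ leaves unused is subtracted from the perception level.

Several ideas behind the proofs are classical. Adapting a code to the observed block goes back to universal coding \cite{ziv}. The link between uniform estimability and setwise continuity is due to Le Cam and Schwartz \cite{lecam}, and rapidly oscillating densities are a standard obstruction in density estimation \cite{devroye}. Our treatment of oscillations follows the relaxation method of Young \cite{young}. The uncomputability proof reduces from \cite{cadek}, as Franek and Kr\v{c}\'al \cite{franek} did for systems of equations.

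\subsection{Notation}
Logarithms are natural and code lengths are in nats. The alphabets $\cX$ and $\cY$ are Polish spaces, and $\cM(\cX)$ is the set of probability measures on $\cX$. A source $\mu$ and a channel $Q$ have joint law $\mu\otimes Q$, output law $\mu Q$, and mutual information $I(\mu,Q)$. We write $\|\alpha-\beta\|=\sup_A|\alpha(A)-\beta(A)|$. For a finite measurable partition $\Pi$, we write $\|\alpha-\beta\|_\Pi=\frac12\sum_{A\in\Pi}|\alpha(A)-\beta(A)|$. Channels are compared through
\begin{align*}
\rho_\mu(Q,Q')&\triangleq\|\mu\otimes Q-\mu\otimes Q'\|\\
&=\int\|Q(\cdot|x)-Q'(\cdot|x)\|\,\mu(dx).
\end{align*}
Vector inequalities are componentwise, $\theta-\epsilon$ subtracts $\epsilon$ from each component, and $\inf\emptyset=\infty$.

\section{Preliminaries}
We adopt the operational setting of \cite{theis,serra}. Fix a non-empty class $\cS\subset\cM(\cX)$, a vector $h=(h_1,\ldots,h_k)$ of functions on $\cM(\cX\times\cY)$, and levels $\theta\in\mathbb{R}^k$.

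\begin{definition}\textit{(Code)}
An $N$-block code consists of a random variable $Z$, independent of $X^N$, and two measurable maps giving a message $M=\enc(X^N,Z)\in\{1,2,\ldots\}$ and a reconstruction $Y^N=\dec(M,Z)$. Neither the maps nor the law of $Z$ depend on the source.
\end{definition}

\begin{definition}\textit{(Robust achievability)}
A rate $R$ is achievable if, for every large enough $N$, there is an $N$-block code such that, for all $\mu\in\cS$ and $X^N\sim\mu^N$,
\begin{align*}
H(M|Z)\le NR,\qquad h(P_{X_i,Y_i})\le\theta\quad\text{for all } i\le N.
\end{align*}
The infimum of the achievable rates is denoted by $R^*(\theta)$.
\end{definition}

The same blocklength must therefore work for all sources. For finite classes this agrees with \cite[Definition 3]{serra}. The max-min formula and the R-IRF are, respectively,
\begin{align*}
\underline R(\theta)&\triangleq\sup_{\mu\in\cS}\ \inf_{Q:\,h(\mu\otimes Q)\le\theta}I(\mu,Q),\\
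\bar R(\theta)&\triangleq\inf_{Q:\,h(\mu\otimes Q)\le\theta\ \forall\mu\in\cS}\ \sup_{\mu\in\cS}I(\mu,Q).
\end{align*}

We equip $\cS$ with the \textit{setwise topology}, in which the sets $\{\mu'\in\cS:\|\mu'-\mu\|_\Pi<\epsilon\}$ form a neighborhood base at $\mu$. Integrals of bounded measurable functions are continuous in this topology. All limits $\mu'\to\mu$ are taken within $\cS$ and allow $\mu'=\mu$.

\begin{assumption}\label{as:class}
$\cS$ is compact in the setwise topology.
\end{assumption}

By \cite[Theorem 4.7.25]{bogachev}, this holds if and only if $\cS$ is setwise closed and there is $\kappa\in\cM(\cX)$ such that
\begin{align}
\sup_{\mu\in\cS}\mu(A)\to0\quad\text{as }\kappa(A)\to0. \label{eq:uac}
\end{align}
Finite classes qualify, as do closed classes on finite alphabets. So does every KL-sphere
\begin{align*}
\cS(\Gamma)\triangleq\{\mu:\KL(\mu\|\mu_0)\le\Gamma\},
\end{align*}
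because $\KL$ is setwise lower semicontinuous and $\mu(A)\log\frac1{\mu_0(A)}\le\Gamma+\log2$.

\begin{assumption}\label{as:h}
Each $h_j$ is real-valued, and there is a non-decreasing function $\omega$ with $\omega(0^+)=0$ such that
\begin{align*}
|h_j(\mu\otimes Q)-h_j(\mu\otimes Q')|\le\omega(\rho_\mu(Q,Q'))
\end{align*}
for all $j$, all $\mu\in\cS$, and all channels $Q,Q'$.
\end{assumption}

No regularity in $\mu$ is required. Bounded measurable distortions satisfy Assumption \ref{as:h}, as do the total variation and squared Hellinger distances between $P_X$ and $P_Y$. Section \ref{sec:rdp} does not use this assumption.

\section{Source-Dependent Test Channels}
The conditional law of $Y_i$ given $X_i$ depends on the source, because the encoder also sees the other letters. Our first results describe which dependences are possible.

\begin{definition}\textit{(Continuous family)}
A family of channels $(Q_\mu)_{\mu\in\cS}$ is continuous if, for every $\mu\in\cS$, we have $\rho_{\mu'}(Q_{\mu'},Q_\mu)\to0$ as $\mu'\to\mu$.
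\end{definition}

\begin{theorem}\label{th:cont}(Codes are continuous)
Under Assumption \ref{as:class}, every $N$-block code admits continuous families $(Q^1_\mu),\ldots,(Q^N_\mu)$ such that, under each $\mu\in\cS$,
\begin{align*}
P_{X_i,Y_i}=\mu\otimes Q^i_\mu,\qquad\sum_{i=1}^NI(\mu,Q^i_\mu)\le H(M|Z).
\end{align*}
Moreover, $\|\mu'Q^i_{\mu'}-\mu Q^i_\mu\|\to0$ as $\mu'\to\mu$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{ap:cont}. \end{IEEEproof}

A code thus turns setwise convergence of its input into total variation convergence of its output. In the other direction, channels designed separately near each source can be combined into a single code at no cost in rate.

\begin{theorem}\label{th:sim}(Adaptive simulation)
Let Assumption \ref{as:class} hold, and fix $m\ge1$ and $R\ge0$. Suppose that each $\mu\in\cS$ comes with a neighborhood $O_\mu$, channels $W^1_\mu,\ldots,W^m_\mu$, and reference measures $\xi^1_\mu,\ldots,\xi^m_\mu\in\cM(\cY)$ such that
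\begin{align*}
r_\mu(\mu')\triangleq\frac1m\sum_{t=1}^m\int\KL\big(W^t_\mu(\cdot|x)\|\xi^t_\mu\big)\,\mu'(dx)
\end{align*}
is bounded on $\cS$ and is at most $R$ on $O_\mu$. Then there are $\mu_1,\ldots,\mu_J\in\cS$ and $N$-block codes with the following properties as $N\to\infty$, uniformly in the true source $\mu'\in\cS$ and in $i\le N$.
\begin{enumerate}
\item The message has a prefix-free description, not depending on $\mu'$, of expected length at most $NR+o(N)$.
\item $P_{X_i,Y_i}=\sum_j\pi_j\,\mu'\otimes W^t_{\mu_j}$, where $t\equiv i \pmod m$. The probability vector $\pi$ depends on $(N,i,\mu')$ and gives mass $o(1)$ to $\{j:\mu'\notin O_{\mu_j}\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{ap:sim}. \end{IEEEproof}

\section{Coding Theorems for Compact Classes}
We now introduce the quantity that replaces the R-IRF.

\begin{definition}\textit{(Continuous R-IRF)}
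Let
\begin{align*}
\Rc(\theta)\triangleq\inf\ \sup_{\mu\in\cS}\ \frac1m\sum_{t=1}^mI(\mu,Q^t_\mu),
\end{align*}
where the infimum is over $m\ge1$ and over continuous families $(Q^t_\mu)$ with $h(\mu\otimes Q^t_\mu)\le\theta$ for all $\mu\in\cS$ and $t\le m$.
\end{definition}

Dropping continuity gives $\underline R$, while allowing only one constant family gives $\bar R$. Hence $\underline R\le\Rc\le\bar R$.

\begin{theorem}\label{th:general}(General constraints)
Under Assumptions \ref{as:class} and \ref{as:h}, for all $\theta$ and all $\epsilon>0$,
\begin{align*}
\Rc(\theta)\le R^*(\theta)\le\Rc(\theta-\epsilon).
\end{align*}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{ap:general}. \end{IEEEproof}

For convex constraints, the optimization over families splits into one problem per source. Define the upper envelopes
\begin{align*}
\bar h_j(\mu,Q)\triangleq\limsup_{\mu'\to\mu}h_j(\mu'\otimes Q),
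\end{align*}
which record the worst performance of $Q$ on sources arbitrarily close to $\mu$, and set
\begin{align}
\Rl(\theta)\triangleq\sup_{\mu\in\cS}\ \inf_{Q:\,\bar h(\mu,Q)\le\theta}I(\mu,Q). \label{eq:loc}
\end{align}

\begin{theorem}\label{th:convex}(Single-letter formula)
Let Assumptions \ref{as:class} and \ref{as:h} hold, and let each $h_j(\mu\otimes Q)$ be convex in $Q$. Then, for all $\theta$ and all $\epsilon>0$,
\begin{align*}
\Rl(\theta)\le R^*(\theta)\le\Rl(\theta-\epsilon).
\end{align*}
Moreover, $R^*(\theta)=\Rl(\theta)$ at every $\theta$ that is not on the boundary of the convex set $\{\Rl<\infty\}$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{ap:convex}. \end{IEEEproof}

\begin{remark}(Special cases)
We have $\bar h(\mu,Q)=h(\mu\otimes Q)$ if $\cS$ is finite, if the constraints are bounded average distortions, or if the alphabets are finite and $h$ is continuous. In these cases \eqref{eq:loc} is the max-min formula. The envelope matters for constraints, such as $f$-divergences on continuous alphabets, that are sensitive to the fine structure of the source.
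\end{remark}

Without convexity, topology can prevent local solutions from being joined continuously. As a result, no formula that an algorithm can evaluate covers all constraints.

\begin{theorem}\label{th:undec}(Uncomputability)
There is a rational $\theta>0$ for which the following problem is undecidable. The input consists of finite alphabets and one semialgebraic constraint $h$ with rational coefficients that satisfies Assumption \ref{as:h} with $\omega(s)=s$. The class is $\cS=\cM(\cX)$. It is promised that $\bar R(\theta)<\infty$ and that either $R^*(\theta)=0$ or $R^*(\theta)\ge1/3$. The task is to decide which holds.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{ap:undec}. \end{IEEEproof}

\section{Case Study: Robust RDPF}\label{sec:rdp}
In this section, $\cY=\cX$ and $\cS=\cS(\Gamma)$. We write $R^*(D,P)$ for the optimal rate under the constraints
\begin{align*}
\E[\delta(X,Y)]\le D,\qquad D_f(P_X\|P_Y)\le P,
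\end{align*}
where $D$ and $P$ are finite. Here $f:(0,\infty)\to\mathbb{R}$ is convex, $f(1)=0$, and $f(0)\triangleq f(0^+)$. As usual, $D_f(\alpha\|\beta)=\int f(d\alpha/d\beta)\,d\beta$, with any singular mass of $\alpha$ charged at the slope $\lim_{t\to\infty}f(t)/t$. We keep this notation for convex functions that do not vanish at $1$.

\begin{assumption}\label{as:rdp}
The center $\mu_0$ has no atoms, $0<\Gamma<\infty$, and one of the following holds:
\begin{itemize}
\item[(a)] $\delta\ge0$ is bounded and continuous, and $\delta(x,x)=0$;
\item[(b)] $\cX=\mathbb{R}^d$, $\delta(x,y)=|x-y|^2$, and $\int e^{a|x|^2}d\mu_0<\infty$ for some $a>0$.
\end{itemize}
\end{assumption}

A source $\mu\in\cS(\Gamma)$ leaves the radius
\begin{align*}
\gamma(\mu)\triangleq\Gamma-\KL(\mu\|\mu_0)
\end{align*}
unused. Nature can spend it on multiplying the density of $\mu$ by a rapidly oscillating factor of mean one. By Theorem \ref{th:cont}, the output of a code barely reacts, but the divergence between source and output does. To describe such factors, let $\cU$ be the set of finitely valued random variables $U\ge0$ with $\E U=1$, and define
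\begin{align*}
P_f(\Gamma)\triangleq\sup\{\E f(U):U\in\cU,\ \E[U\log U]\le\Gamma\}.
\end{align*}
This is the largest $f$-divergence compatible with a KL divergence of at most $\Gamma$, a quantity studied in \cite{harremoes}.

\begin{theorem}\label{th:floor}(Perception floor)
Let Assumption \ref{as:rdp} hold and let $D>0$.
\begin{enumerate}
\item If $P<P_f(\Gamma)$, no code of any blocklength or rate meets the perception constraint on $\cS(\Gamma)$, and $\bar R(D,P)=\infty$.
\item If $P\ge P_f(\Gamma)$, then $R^*(D,P)$ and $\bar R(D,P)$ are finite.
\item $P_f(\Gamma)<\infty$ if and only if $f(0)<\infty$ and $\limsup_{t\to\infty}f(t)/(t\log t)<\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{ap:floor}. \end{IEEEproof}

This answers the feasibility question of \cite{serra} for the present problem. The floor is already attained by a decoder that ignores the message and samples from $\mu_0$. Communication therefore cannot improve on the worst-case perception of that decoder.

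Above the floor, the oscillations have the effect of replacing $f$ by a larger function. For $\lambda\ge0$ and $t\ge0$, let
\begin{align}
f_\lambda(t)\triangleq\sup_{U\in\cU}\E\big[f(tU)-\lambda t\,U\log U\big]. \label{eq:flam}
\end{align}
Equivalently, $f_\lambda(t)-\lambda t\log t$ is the least concave majorant of $f(t)-\lambda t\log t$. Let $\Lambda$ be the set of $\lambda\ge0$ for which the latter function has an affine majorant on $[0,\infty)$. If $\lambda\notin\Lambda$, then $f_\lambda=\infty$ on $(0,\infty)$. If $\lambda\in\Lambda$, then $f_\lambda\ge f$ is finite and is a supremum of continuous convex functions, so it is convex and continuous on $[0,\infty)$. Denote the ordinary RDPF of a known source $\mu$ under the divergence $D_g$ by
\begin{align*}
R^g_\mu(D,P)\triangleq\inf\big\{I(\mu,Q):\ &\E_{\mu\otimes Q}[\delta]\le D,\\
&D_g(\mu\|\mu Q)\le P\big\}.
\end{align*}

\begin{theorem}\label{th:rdp}(Robust RDPF)
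Under Assumption \ref{as:rdp}, for all $D>0$ and $P>P_f(\Gamma)$,
\begin{align}
R^*(D,P)=\sup_{\mu\in\cS(\Gamma)}\ \inf_{\lambda\in\Lambda}R^{f_\lambda}_\mu\big(D,P-\lambda\gamma(\mu)\big). \label{eq:rdp}
\end{align}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{ap:rdp}. \end{IEEEproof}

\begin{remark}(Common divergences)
For $f(t)=t\log t$, we have $P_f(\Gamma)=\Gamma$, $\Lambda=[1,\infty)$, and $f_\lambda=f$ for $\lambda\in\Lambda$. Hence $\lambda=1$ is optimal and \eqref{eq:rdp} becomes \eqref{eq:intro}.

For total variation, take $f(t)=(t-1)^+$. Then $f_0(t)=t$. For $\lambda>0$, put $a=1/(\lambda(e^{1/\lambda}-1))$. The two concave branches of $f(t)-\lambda t\log t$ have a common tangent at $a$ and $ae^{1/\lambda}$, so
\begin{align*}
f_\lambda(t)=\lambda\big(t\log(t/a)-t+a\big)\quad\text{on }[a,ae^{1/\lambda}],
\end{align*}
and $f_\lambda=f$ elsewhere.

For $\KL(P_Y\|P_X)$ and for the $\chi^2$-divergence, the floor is infinite. Under Assumption \ref{as:rdp}, these criteria admit no robust code, however small the radius is.
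\end{remark}

\section{Examples}

\begin{example}\label{ex:minmax}(The min-max formula is too large)
Let $\cX=\cY=\{0,1\}$, $\cS=\{\mathrm{Bern}(1/4),\mathrm{Bern}(1/2)\}$, $h=\|P_X-P_Y\|$, and $\theta=0$. Only the identity channel preserves both sources, so $\bar R(0)=\log2$. However, sending $M=X_1$ and setting $Y_i=X_1$ for all $i$ meets the constraint at rate at most $(\log2)/N$. Thus $R^*(0)=0$. The converse argument for \cite[Theorem 5]{serra} requires the induced test channel to be the same for all sources, which is guaranteed only when $N=1$.
\end{example}

\begin{example}\label{ex:maxmin}(The max-min formula is too small)
Let $\cX=[-1,1]$ with squared error and the constraint $\KL(P_X\|P_Y)\le P$. Let $\mu_0$ be atomless with mean $0$ and variance $3/4$. Take $\Gamma=\log4$, $P=\Gamma+\frac1{200}$, and $D=\frac54$. For any known $\mu$, an independent output that equals $0$ with probability $3/4$ and is otherwise drawn from $\mu$ meets both constraints. Hence $\underline R=0$.

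Taking $\mu=\mu_0$ in \eqref{eq:intro} gives $R^*\ge R_{\mu_0}(\frac54,\frac1{200})$. By Pinsker's inequality, a feasible coupling with mutual information $I$ is within $\sqrt{I/2}+\frac1{20}$ of $\mu_0\times\mu_0$, whose distortion is $\frac32$. Since $0\le\delta\le4$, this forces $\sqrt{I/2}\ge\frac1{16}-\frac1{20}$. Thus $0=\underline R<R^*<\infty$.
\end{example}

\begin{example}(Large finite alphabets)
On a fixed finite alphabet, lossless coding removes the floor. A floor remains, however, for messages that are short compared with $\log|\cX|$. Let $\mu_0$ be uniform, $|\cX|$ even, and $a=\min\{1,\sqrt\Gamma\}$. As in \cite{paninski}, pair the letters and form a set $A$ by choosing one letter of each pair uniformly at random. Give mass $(1+a)/|\cX|$ to the letters of $A$ and $(1-a)/|\cX|$ to the others. This source lies in $\cS(\Gamma)$.

Suppose that the message takes at most $L$ values. Given $Z$, there are at most $L$ candidates for $Y_i$. The probability that one of them lies in a pair visited by $X^N$ is at most $2NL/|\cX|$. Otherwise, $Y_i\in A$ has conditional probability $1/2$. Since $A$ has source probability $(1+a)/2$, some source in $\cS(\Gamma)$ has $\|P_{X_i}-P_{Y_i}\|\ge a/2-NL/|\cX|$.
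\end{example}

\appendices

\section{Proof of Theorem \ref{th:cont}}\label{ap:cont}
Fix a refining sequence $\Pi_n$ of finite partitions that generates the Borel sets of $\cX$. The following approximation is used throughout.

\begin{lemma}\label{le:avg}
Suppose that, for some $\xi\in\cM(\cY)$, we have $Q(\cdot|x)\ll\xi$ for $\mu$-almost every $x$. This holds, in particular, if $I(\mu,Q)<\infty$. Let $W_n(\cdot|x)$ be the $\mu$-average of $Q$ over the cell of $\Pi_n$ containing $x$, with $W_n(\cdot|x)=\mu Q$ on null cells. Then $\rho_\mu(Q,W_n)\to0$, $\mu W_n=\mu Q$, and $I(\mu,W_n)\le I(\mu,Q)$. Moreover, $W_n(\cdot|x)\le B_n\,\mu Q$ for all $x$ and some constant $B_n$.
\end{lemma}
\begin{IEEEproof}
The density of $\mu\otimes W_n$ with respect to $\mu\times\xi$ is the conditional expectation of the density of $\mu\otimes Q$, given $y$ and the cell of $x$. Martingale convergence in $L_1$ gives the first claim. The second is immediate, and the third is data processing. For the last, take $B_n=\max 1/\mu(A)$ over the non-null cells $A$.
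\end{IEEEproof}

Fix a code and an index $i$, and let $T(\cdot|x^N)$ be the law of $Y_i$ given $X^N=x^N$. For every Borel set $C$,
\begin{align*}
T(C|x^N)\le\sum_{l\ge1}\Pr[\dec_i(l,Z)\in C].
\end{align*}
Hence every $T(\cdot|x^N)$ is dominated by the single probability measure $\sum_l2^{-l}\Pr[\dec_i(l,Z)\in\cdot\,]$.

Take $\kappa$ as in \eqref{eq:uac}, and apply Lemma \ref{le:avg} on $\cX^N$ with the measure $\kappa^N$ and the product partitions. We obtain channels $T_n$ that depend only on the $\Pi_n$-cells of the letters, such that $e_n(x^N)=\|T(\cdot|x^N)-T_n(\cdot|x^N)\|$ tends to zero in $L_1(\kappa^N)$. For any $\mu_1,\ldots,\mu_N\in\cS$ and $B>0$,
\begin{align*}
\int e_n\,d(\mu_1\times\cdots\times\mu_N)\le{}&B^N\int e_n\,d\kappa^N\\
&+N\sup_{\mu\in\cS}\mu\Big(\frac{d\mu}{d\kappa}>B\Big).
\end{align*}
Since $\kappa(d\mu/d\kappa>B)\le1/B$, the last term vanishes as $B\to\infty$ by \eqref{eq:uac}. Given $\epsilon>0$, choose first $B$ and then $n$ so that the right side is at most $\epsilon$.

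Let $Q^i_\mu(\cdot|x_i)$ be the integral of $T$ over the other $N-1$ letters, drawn independently from $\mu$. Then $P_{X_i,Y_i}=\mu\otimes Q^i_\mu$. Replacing $T$ by $T_n$ twice gives
\begin{align*}
\rho_{\mu'}(Q^i_{\mu'},Q^i_\mu)&\le2\epsilon+(N-1)\|\mu'-\mu\|_{\Pi_n},\\
\|\mu'Q^i_{\mu'}-\mu Q^i_\mu\|&\le2\epsilon+N\|\mu'-\mu\|_{\Pi_n},
\end{align*}
which proves both continuity claims. Finally, since $Z,X_1,\ldots,X_N$ are independent,
\begin{align*}
H(M|Z)\ge I(X^N;M,Z)\ge I(X^N;Y^N)\ge\sum_iI(X_i;Y_i).
\end{align*}

\section{Proof of Theorem \ref{th:sim}}\label{ap:sim}
We use the Poisson functional representation in the form established in the proof of \cite[Theorem 1]{li}. For every reference probability measure $\xi$, there is a marked Poisson process with marks $\tilde Y_1,\tilde Y_2,\ldots$ with the following property. For each target $\alpha\ll\xi$, one can select an index $K$, as a function of the process and of $d\alpha/d\xi$, so that
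\begin{align}
\tilde Y_K\sim\alpha,\qquad\E\log K\le\KL(\alpha\|\xi)+c, \label{eq:pfr}
\end{align}
where $c$ is an absolute constant.

\textit{Selecting a neighborhood.} Each $O_\mu$ contains a set $\{\mu'\in\cS:\|\mu'-\mu\|_{\Pi_\mu}<3\epsilon_\mu\}$. By compactness, finitely many of the corresponding sets of radius $\epsilon_\mu$ cover $\cS$. Denote their parameters by $(\mu_j,\Pi^j,\epsilon_j)$, $j\le J$. Given a sample from $\mu'$ with empirical measure $\hat\mu$, select the least $j$ with $\|\hat\mu-\mu_j\|_{\Pi^j}<2\epsilon_j$, or $j=1$ if there is none. By Chebyshev's inequality, the event that $\|\hat\mu-\mu'\|_{\Pi^j}<\epsilon_j$ for all $j$ has probability tending to one, uniformly in $\mu'$. On this event a suitable $j$ exists, and the selected one satisfies $\mu'\in O_{\mu_j}$.

\textit{The code.} Split the block into two halves whose sizes differ by at most one. For each half, the encoder selects $j$ using only the letters of the \textit{other} half. It then applies \eqref{eq:pfr} with target $\prod_iW^{t(i)}_{\mu_j}(\cdot|X_i)$ and reference $\prod_i\xi^{t(i)}_{\mu_j}$, where $i$ ranges over the half and $t(i)\equiv i\pmod m$. The common randomness holds an independent Poisson process for each half and each $j$. Since $r_{\mu_j}$ is finite on $\cS$, the target is almost surely dominated by the reference. On the exceptional null set, put $K=1$. The encoder sends $(j,K)$ for each half, and the decoder outputs the selected marks.

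The index $j$ is independent of the letters of its own half. This gives property 2, with $\pi$ the law of $j$. Together with the boundedness of $r_{\mu_1},\ldots,r_{\mu_J}$, it also shows that the two values of $\E\log K$ sum to at most $NR+o(N)$, uniformly in $\mu'$. The Elias code \cite{elias} describes $K$ with length at most $\log K+2\log(1+\log K)+O(1)$, and the indices $j$ cost $O(1)$. Property 1 follows from Jensen's inequality.

\section{Proof of Theorem \ref{th:general}}\label{ap:general}
The lower bound is Theorem \ref{th:cont}, with $m=N$.

For the upper bound, let $R>\Rc(\theta-\epsilon)$. Choose continuous families $(Q^t_\mu)$ that are feasible at $\theta-\epsilon$ and have value less than $R$. Fix $\eta>0$ with $\omega(3\eta)\le\epsilon$. For each $\mu$, Lemma \ref{le:avg} gives channels $W^t_\mu$ with $\rho_\mu(Q^t_\mu,W^t_\mu)<\eta$. Take $\xi^t_\mu=\mu Q^t_\mu$, so that $r_\mu(\mu)<R$.

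Both $r_\mu(\mu')$ and $\rho_{\mu'}(Q^t_\mu,W^t_\mu)$ are $\mu'$-integrals of bounded measurable functions, and are therefore bounded and continuous in $\mu'$. Since the families are continuous, there is a neighborhood $O_\mu$ on which
\begin{align*}
r_\mu(\mu')<R,\qquad\rho_{\mu'}(Q^t_{\mu'},W^t_\mu)<2\eta\quad\text{for all }t.
\end{align*}
The codes of Theorem \ref{th:sim} then satisfy $\|P_{X_i,Y_i}-\mu'\otimes Q^{t(i)}_{\mu'}\|\le2\eta+o(1)$. By Assumption \ref{as:h}, they meet the constraints at level $\theta$ for large $N$. Since $H(M|Z)$ is at most the expected prefix-free length, $R^*(\theta)\le R$.

\section{Proof of Theorem \ref{th:convex}}\label{ap:convex}
Take a code of rate $R$ that meets the constraints, and let $Q_\mu=\frac1N\sum_iQ^i_\mu$ be the average of the families in Theorem \ref{th:cont}. This family is continuous. By convexity, $I(\mu,Q_\mu)\le R$ and $h(\mu\otimes Q_\mu)\le\theta$ for all $\mu\in\cS$. Therefore
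\begin{align*}
h_j(\mu'\otimes Q_\mu)\le\theta_j+\omega\big(\rho_{\mu'}(Q_{\mu'},Q_\mu)\big).
\end{align*}
Letting $\mu'\to\mu$ gives $\bar h(\mu,Q_\mu)\le\theta$, so $\Rl(\theta)\le R$.

Now let $R>\Rl(\theta-\epsilon)$, and fix $\eta>0$ with $\omega(\eta)\le\epsilon/3$. For each $\mu$, choose $Q_\mu$ with $I(\mu,Q_\mu)<R$ and $\bar h(\mu,Q_\mu)\le\theta-\epsilon$. Approximate it by $W_\mu$ as in Lemma \ref{le:avg}, and take $\xi_\mu=\mu Q_\mu$. On a suitable neighborhood $O_\mu$, we have $r_\mu<R$, $\rho_{\mu'}(Q_\mu,W_\mu)<\eta$, and $h(\mu'\otimes Q_\mu)\le\theta-2\epsilon/3$. Hence $h(\mu'\otimes W_\mu)\le\theta-\epsilon/3$ on $O_\mu$.

Apply Theorem \ref{th:sim} with $m=1$. The law $P_{X_i,Y_i}$ is within $o(1)$ of a mixture of those $\mu'\otimes W_{\mu_j}$ for which $\mu'\in O_{\mu_j}$. Convexity and Assumption \ref{as:h} give $h(P_{X_i,Y_i})\le\theta$ for large $N$. Thus $R^*(\theta)\le R$.

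Finally, mixing channels shows that the inner infimum in \eqref{eq:loc} is convex in $\theta$. So $\Rl$ is convex, and it is continuous in the interior of $\{\Rl<\infty\}$. There, letting $\epsilon\to0$ gives equality. Where $\Rl=\infty$, the lower bound gives equality.

\section{Proof of Theorem \ref{th:undec}}\label{ap:undec}
By \cite[Theorem 1.1(a)]{cadek}, there is a fixed finite simplicial complex $\mathsf T$ for which the following problem is undecidable. Given finite complexes $\mathsf A\subset\mathsf K$ with $\dim\mathsf K=4$ and a simplicial map $\phi:\mathsf A\to\mathsf T$, decide whether $\phi$ extends to a continuous map $\mathsf K\to\mathsf T$. We also use that a subcomplex is a neighborhood retract and has the homotopy extension property \cite[Propositions A.5 and 0.16]{hatcher}.

Let $\cX$ and $\cV$ be the vertex sets of $\mathsf K$ and $\mathsf T$. Using barycentric coordinates, regard $\mathsf K\subset\cM(\cX)$ and $\mathsf T\subset\cM(\cV)$. Fix a rational $\theta\in(0,1/20)$ such that the closed $\theta$-neighborhood of $\mathsf T$ in $\cM(\cV)$ has a retraction $\tau$ onto $\mathsf T$. Let $\cY$ be the disjoint union of $\cV$ and $\cX$, and define
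\begin{align*}
C(\mu)&=\begin{cases}\{\phi(\mu)\},&\mu\in\mathsf A,\\ \mathsf T,&\mu\in\mathsf K\setminus\mathsf A,\\ \cM(\cV),&\text{otherwise},\end{cases}\\
h(P_{X,Y})&=\min\Big\{\min_{\alpha\in C(P_X)}\|P_Y-\alpha\|,\ \Pr[Y\ne X]\Big\}.
\end{align*}
This function is semialgebraic, with a description computable from the instance, and satisfies Assumption \ref{as:h} with $\omega(s)=s$. The identity channel shows that $\bar R(\theta)\le\log|\cX|$.

Suppose that $\phi$ extends to $\mathsf K$. By Tietze's theorem, it extends further to a continuous map $\Phi:\cM(\cX)\to\cM(\cV)$. The family $Q_\mu(\cdot|x)=\Phi(\mu)$ is continuous, with $h=0$ and zero mutual information. Theorem \ref{th:general} gives $R^*(\theta)\le\Rc(0)=0$.

Suppose that $\phi$ does not extend. Take any code that meets the constraint, and fix $i$. For every $\mu$, the probability $\Pr[Y_i\in\cV]$ is either at least $1-\theta$ or at most $\theta$. Since it is a polynomial in $\mu$, the same alternative holds on all of $\cM(\cX)$.

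In the first alternative, $P_{Y_i}$ is always within $\theta$ of $C(\mu)$. Moving its mass on $\cX$ to a fixed vertex of $\cV$ gives a continuous map $G:\cM(\cX)\to\cM(\cV)$ with the same property. Then $\tau\circ G$ maps $\mathsf K$ to $\mathsf T$. On $\mathsf A$, it is homotopic to $\phi$ through $\tau((1-s)G+s\phi)$, $s\in[0,1]$. By the homotopy extension property, $\phi$ extends, which is a contradiction.

Hence the second alternative holds, and it forces $\Pr[Y_i\ne X_i]\le\theta$. Under the uniform source, Fano's inequality gives $I(X_i;Y_i)\ge(1-\theta)\log2-h_b(\theta)>1/3$, where $h_b$ is the binary entropy. As $i$ was arbitrary, $R^*(\theta)\ge1/3$.

\section{Proof of Theorem \ref{th:floor}}\label{ap:floor}
Recall that $D_f$ is jointly convex and is the supremum of its values over finite partitions \cite{liese}. With data processing for $\KL$, this gives
\begin{align}
\KL(\alpha\|\beta)\le c\quad\Longrightarrow\quad D_f(\alpha\|\beta)\le P_f(c). \label{eq:range}
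\end{align}
Let $a_kt+b_k$, $k\ge1$, be supporting lines of $f$ at the positive rationals, and set $\varphi_n(p,q)=\max_{k\le n}(a_kp+b_kq)$. These functions increase to $\varphi(p,q)=qf(p/q)$, with the usual conventions when $pq=0$. If $p$ and $q$ are densities of $\alpha$ and $\beta$ with respect to a measure $\sigma$, then
\begin{align*}
D_n(\alpha\|\beta)\triangleq\int\varphi_n(p,q)\,d\sigma\ \uparrow\ D_f(\alpha\|\beta).
\end{align*}
Each $D_n$ is Lipschitz in $\beta$ for total variation, with a constant $C_n$. It is also a supremum of functionals $\int a\,d\alpha+\int b\,d\beta$ with finitely valued measurable $a$ and $b$. Consequently, $D_f$ is setwise lower semicontinuous, whether or not $f(1)=0$.

We use the theorem of Dvoretzky, Wald, and Wolfowitz \cite{dww} in the following form. Let $\mu$ be atomless, and let $\pi_1,\ldots,\pi_L\ge0$ be measurable functions with sum one. Given finitely many $g\in L_1(\mu)$, there is a measurable partition $B_1,\ldots,B_L$ such that
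\begin{align}
\int_{B_l}g\,d\mu=\int\pi_l\,g\,d\mu\quad\text{for all these $g$ and all $l$.} \label{eq:dww}
\end{align}

A \textit{modulation} assigns to each $x$ a variable $U_x\in\cU$ whose law is constant on the cells of a finite measurable partition. Its cost under $\mu$ is $c_\mu(U)=\int\E[U_x\log U_x]\,\mu(dx)$.

\begin{lemma}\label{le:hidden}
Consider a code that meets the perception constraint on $\cS(\Gamma)$, and let $\nu_\mu=\frac1N\sum_iP_{Y_i}$ under the source $\mu$. Fix $\mu\in\cS(\Gamma)$, and let $p$ and $q$ be the densities of $\mu$ and $\nu_\mu$ with respect to $\sigma=\mu+\nu_\mu$. Then every modulation with $c_\mu(U)\le\gamma(\mu)$ satisfies
\begin{align*}
\int\E\,\varphi\big(p(x)U_x,q(x)\big)\,\sigma(dx)\le P.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $u_1,\ldots,u_L$ be the values of the modulation, and let $\pi_l(x)=\Pr[U_x=u_l]$. Fix $n$ and a finite partition $\Pi$. The source $\mu\ll\mu_0$ is atomless. Apply \eqref{eq:dww} to the indicators of the cells of $\Pi$, to $\log(d\mu/d\mu_0)$, and to the functions $\varphi_n(pu_l,q)/p$, all of which are $\mu$-integrable. Let $\mu'$ have density $u_l$ on $B_l$ with respect to $\mu$. Since $\sum_lu_l\pi_l=1$, the measure $\mu'$ agrees with $\mu$ on $\Pi$. Moreover,
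\begin{align*}
\KL(\mu'\|\mu_0)&=c_\mu(U)+\KL(\mu\|\mu_0)\le\Gamma,\\
D_n(\mu'\|\nu_\mu)&=\int\E\,\varphi_n(pU_x,q)\,d\sigma.
\end{align*}
For the second identity, note that on $\{p=0\}$ the integrand does not depend on $l$. Thus $\mu'\in\cS(\Gamma)$, and convexity gives
\begin{align*}
P\ge D_f(\mu'\|\nu_{\mu'})\ge D_n(\mu'\|\nu_\mu)-C_n\|\nu_{\mu'}-\nu_\mu\|.
\end{align*}
By Theorem \ref{th:cont}, the last term can be made arbitrarily small by the choice of $\Pi$. Monotone convergence in $n$ finishes the proof.
\end{IEEEproof}

\textit{Part 1.} Apply Lemma \ref{le:hidden} with $\mu=\mu_0$ and $U_x=U$ for all $x$, where $\E[U\log U]\le\Gamma$. Since $\varphi$ is a supremum of linear functions, $\int\varphi(pu,q)\,d\sigma\ge\varphi(u,1)=f(u)$. Hence $P\ge\E f(U)$, and so $P\ge P_f(\Gamma)$. By \eqref{eq:pfr} with reference $\mu_0Q$, any channel with $I(\mu_0,Q)<\infty$ is realized on $\cS(\Gamma)$ by a code with $N=1$. This gives the claim about $\bar R$.

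\textit{Part 2.} Let the encoder send the cell of each letter in a countable partition, and let the decoder sample from $\mu_0$ conditioned on that cell. The output law is $\nu=\sum_A\mu(A)\mu_0(\cdot|A)$. The chain rule gives $\KL(\mu\|\nu)\le\KL(\mu\|\mu_0)\le\Gamma$, so $D_f(\mu\|\nu)\le P_f(\Gamma)$ by \eqref{eq:range}.

In case (a), tightness of $\mu_0$ and \eqref{eq:uac} give a compact set whose complement, used as one cell, contributes at most $D/2$ to the distortion of any source. Split the compact set into finitely many cells within which $\delta\le D/2$. In case (b), use cubes of diameter $\sqrt D$. The variational formula for $\KL$ gives
\begin{align}
a\int|x|^2d\mu\le\Gamma+\log\int e^{a|x|^2}d\mu_0\quad\text{on }\cS(\Gamma), \label{eq:moment}
\end{align}
so the entropy of the cube index is bounded on $\cS(\Gamma)$. In both cases the rate is finite and the channel does not depend on the source.

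\textit{Part 3.} The two conditions on $f$ are equivalent to $\Lambda\ne\emptyset$. For $\lambda\in\Lambda$, we have $P_f(c)\le f_\lambda(1)+\lambda c<\infty$ for every $c\ge0$. If $f(0)=\infty$, a variable $U$ with a small atom at zero and one other value shows that $P_f(\Gamma)=\infty$. Finally, for large $t$, let $U=t$ with probability $\Gamma/(t\log t)$, and otherwise let $U$ take the value below one that makes $\E U=1$. Then $\E[U\log U]\le\Gamma$ and $\E f(U)=\Gamma f(t)/(t\log t)+o(1)$. Hence the growth condition is also necessary.

\section{Proof of Theorem \ref{th:rdp}}\label{ap:rdp}
Denote the right side of \eqref{eq:rdp} by $\Psi(D,P)$. Since $P_f(\Gamma)<\infty$, we have $\Lambda\ne\emptyset$. Choosing between two codes by common randomness shows that $R^*$ is convex. By Theorem \ref{th:floor}, it is therefore continuous on the open set $\{D>0,\,P>P_f(\Gamma)\}$. For $\lambda\in\Lambda$, write
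\begin{align*}
F_\lambda(\mu,\nu)\triangleq D_{f_\lambda}(\mu\|\nu)+\lambda\gamma(\mu)\ \ge\ D_f(\mu\|\nu).
\end{align*}

\begin{lemma}\label{le:dual}
Let $\nu\in\cM(\cX)$ satisfy $\nu\ge\eta\mu_0$ for some $\eta>0$.
\begin{enumerate}
\item For $\lambda\in\Lambda$, the function $F_\lambda(\cdot,\nu)$ is finite and upper semicontinuous on $\cS(\Gamma)$.
\item For $\mu\in\cS(\Gamma)$ and $t=d\mu/d\nu$,
\begin{align*}
\inf_{\lambda\in\Lambda}F_\lambda(\mu,\nu)=\sup_{U:\,c_\mu(U)\le\gamma(\mu)}\int\E f(t(x)U_x)\,\nu(dx).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
On $\cS(\Gamma)$, we have $\KL(\mu\|\nu)\le\Gamma+\log(1/\eta)$. For $\lambda\in\Lambda$, both $f$ and $f_\lambda$ are bounded below by an affine function, and above by $\lambda t\log t$ plus an affine function. Thus $F_\lambda$ and the integrals in part 2 are finite.

Let $w\ge\eta$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\mu_0$. Then $\KL(\mu\|\mu_0)-\KL(\mu\|\nu)=\int\log w\,d\mu$. With the continuous convex function $g(t)=\lambda t\log t-f_\lambda(t)$, we obtain
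\begin{align*}
F_\lambda(\mu,\nu)=\lambda\Gamma-D_g(\mu\|\nu)-\lambda\int\log w\,d\mu.
\end{align*}
The divergence $D_g$ is lower semicontinuous in $\mu$. So is the last integral, because $\log w$ is bounded below. This proves part 1.

For part 2, let $v(c)$ be the supremum with $\gamma(\mu)$ replaced by $c\ge0$. By \eqref{eq:flam}, $v(c)\le D_{f_\lambda}(\mu\|\nu)+\lambda c$ for $\lambda\in\Lambda$, which proves one inequality. The function $v$ is therefore finite. It is non-decreasing, and it is concave because the objective and the cost are linear in the laws of the $U_x$. We claim that, for every $\lambda\ge0$,
\begin{align}
\sup_{c\ge0}\,[v(c)-\lambda c]=\int f_\lambda(t(x))\,\nu(dx). \label{eq:conj}
\end{align}
Indeed, the left side is the supremum over modulations of $\int\E[f(tU_x)-\lambda tU_x\log U_x]\,d\nu$. The functions of $t$ in \eqref{eq:flam} are continuous, so a countable subset of $\cU$ gives the same supremum for all $t$. Choosing at each $x$ the best of its first $n$ elements defines a modulation, and monotone convergence gives \eqref{eq:conj}.

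If $\gamma(\mu)>0$, let $\lambda\ge0$ be a supergradient of $v$ at $\gamma(\mu)$. By \eqref{eq:conj}, $v(\gamma(\mu))=\int f_\lambda(t)\,d\nu+\lambda\gamma(\mu)$. As this is finite, $\lambda\in\Lambda$, and part 2 follows.

If $\gamma(\mu)=0$, we have $v(0)=D_f(\mu\|\nu)$. By dominated convergence, it suffices to show that $f_\lambda\downarrow f$ as $\lambda\to\infty$. This is clear at $t=0$. For fixed $t>0$ and $\epsilon>0$, and all large $\lambda$,
\begin{align*}
f(tu)\le f(t)+\epsilon+\lambda t(u\log u-u+1)\quad\text{for all }u\ge0.
\end{align*}
Near $u=1$ this follows from continuity, and elsewhere from part 3 of Theorem \ref{th:floor}. Taking expectations gives $f_\lambda(t)\le f(t)+\epsilon$.
\end{IEEEproof}

\subsection*{Converse}
Let $C=\sup_{\mu\in\cS(\Gamma)}\iint\delta\,d\mu\,d\mu_0$, which is finite by the boundedness of $\delta$ or by \eqref{eq:moment}. Fix $\eta\in(0,1)$ with $D-C\eta>0$ and $P-\eta>P_f(\Gamma)$. Take a code of rate $R$ for the levels $(D-C\eta,P-\eta)$. With probability $\eta$, replace each output by an independent sample from $\mu_0$. The rate is unchanged and the distortion is at most $D$. By convexity and \eqref{eq:range}, the perception is still at most $P-\eta$.

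For $\mu\in\cS(\Gamma)$, let $Q_\mu$ be the average of the channels that Theorem \ref{th:cont} associates with the modified code. Then $I(\mu,Q_\mu)\le R$, the distortion is at most $D$, and $\mu Q_\mu\ge\eta\mu_0$. Lemmas \ref{le:hidden} and \ref{le:dual} give $\inf_\lambda F_\lambda(\mu,\mu Q_\mu)\le P-\eta$. Hence some $\lambda\in\Lambda$ satisfies $D_{f_\lambda}(\mu\|\mu Q_\mu)\le P-\lambda\gamma(\mu)$. It follows that $\Psi(D,P)\le R^*(D-C\eta,P-\eta)$. Letting $\eta\to0$ gives $\Psi(D,P)\le R^*(D,P)$.

\subsection*{Achievability}
Fix $R>\Psi(D,P)$ and $\epsilon>0$. For each $\mu\in\cS(\Gamma)$, we construct the data required by Theorem \ref{th:sim} with $m=1$. All parameters chosen below may depend on $\mu$. Choose $\lambda\in\Lambda$ and $Q$ with $I(\mu,Q)<R$, distortion at most $D$, and $F_\lambda(\mu,\mu Q)\le P$.

\textit{Step 1: a channel that is constant on cells.} The distortion under $\mu$ of the channels $W_n$ in Lemma \ref{le:avg} converges to that of $Q$. In case (a), this is immediate. In case (b), let $(X,Y)\sim\mu\otimes Q$, and redraw $\tilde X$ from $\mu$ within the cell of $X$. Then $(\tilde X,Y)\sim\mu\otimes W_n$, and $\E|X-\tilde X|^2=2\E|X-\E[X|\Pi_n]|^2\to0$.

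Set $W=(1-\eta)W_n+\eta\mu_0$ and $\nu=\mu W=(1-\eta)\mu Q+\eta\mu_0$. Choose $n$ large and $\eta>0$ small. By convexity and the finiteness of $F_\lambda(\mu,\mu_0)$,
\begin{align*}
I(\mu,W)<R,\quad\E_{\mu\otimes W}[\delta]<D+\epsilon,\quad F_\lambda(\mu,\nu)<P+\epsilon.
\end{align*}
Also, $\eta\mu_0\le W(\cdot|x)\le B_n\nu$ for all $x$.

\textit{Step 2: stability of the perception.} Let $0<\beta<1/2$. Any probability measure $\nu'\ge(1-\beta)\nu$ can be written as $(1-2\beta)\nu+2\beta\nu''$, where $\nu''\ge\eta\mu_0/2$ is a probability measure. For $\mu'\in\cS(\Gamma)$, convexity and \eqref{eq:range} give
\begin{align}
D_f(\mu'\|\nu')\le F_\lambda(\mu',\nu)+2\beta P_f\big(\Gamma+\log\tfrac2\eta\big). \label{eq:stab}
\end{align}
Fix $\beta$ so small that the last term is less than $\epsilon$ and $I(\mu,W)-\log(1-\beta)<R$.

\textit{Step 3: large letters.} In case (a), set $E=\cX$, $W_\mu=W$, and $\xi_\mu=\nu$. In case (b), let $E=\{|x|\le b\}$. Let $W_\mu=W$ on $E$, and outside $E$ let $W_\mu$ output a nearest point of $\mathbb{Z}^d$. Take $\xi_\mu=(1-\beta)\nu+\beta\zeta$, where $\zeta(z)\propto(1+|z|)^{-d-1}$ on $\mathbb{Z}^d$. Then
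\begin{align*}
r_\mu(\mu')\le{}&\int\KL(W(\cdot|x)\|\nu)\,\mu'(dx)-\log(1-\beta)\\
&+\int_{|x|>b}\big(C'+(d+1)\log(1+|x|)\big)\,\mu'(dx),
\end{align*}
where $C'$ does not depend on $b$. The first integrand is bounded. By \eqref{eq:moment}, the last integral tends to zero as $b\to\infty$, uniformly on $\cS(\Gamma)$. The function $x\mapsto\int\delta(x,y)W_\mu(dy|x)$ is also bounded. Indeed, it is at most $d/4$ outside $E$, while on $E$ we have $W(\cdot|x)\le B_n\nu$ and $\nu$ has a finite second moment.

In both cases, taking $b$ large in case (b), we have $\mu'(E)\ge1/2$ on $\cS(\Gamma)$, and $r_\mu$ is bounded on $\cS(\Gamma)$. Using part 1 of Lemma \ref{le:dual}, we also obtain a neighborhood $O_\mu$ on which
\begin{gather*}
r_\mu(\mu')<R,\qquad\E_{\mu'\otimes W_\mu}[\delta]<D+\epsilon,\\
F_\lambda(\mu',\nu)<P+\epsilon,\qquad\mu'(A\cap E)\ge(1-\beta)\mu(A)
\end{gather*}
for all $A\in\Pi_n$. Since $W$ is constant on these cells, the last inequality gives $\mu'W_\mu\ge(1-\beta)\nu$. By \eqref{eq:stab}, $D_f(\mu'\|\mu'W_\mu)<P+2\epsilon$ on $O_\mu$.

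\textit{Step 4: combining the channels.} On all of $\cS(\Gamma)$, the distortion of $W_\mu$ is bounded. Its perception is bounded too, by \eqref{eq:range}, because $\mu'W_\mu\ge\eta\mu_0/2$. Theorem \ref{th:sim} uses only finitely many of these channels. By convexity, its codes therefore have distortion at most $D+\epsilon+o(1)$ and perception at most $P+2\epsilon+o(1)$, uniformly over sources and letters. Hence $R^*(D+3\epsilon,P+3\epsilon)\le R$. Letting $\epsilon\to0$ and $R\downarrow\Psi(D,P)$ proves \eqref{eq:rdp}.

\end{document}
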